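# Sharp Complexity Bounds and Optimal Filter Shapes for Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a convolutional neural network (CNN) depends on how its filters fit the correlations in the data. Li, Li, Fern and Raich (2017) bounded the Gaussian complexity of a two-layer CNN using the least correlated positions of the filter and a factor $\sqrt{\ln d}$, where $d$ is the image size. We show that the right quantity is the expected maximum modulus, over the filter shape, of a Gaussian field with the same correlations as the data. It gives an upper bound with no further dependence on the image size, the number of filters or the number of channels. For every correlation tensor, some dataset attains this bound up to a constant. This holds for all shapes and all nonlinear contractions when there are at least two input channels, and for symmetric shapes and ReLU when there is one. We then construct shapes of prescribed size that are optimal up to a constant. In contrast, choosing the $s$ most correlated positions can lose a factor $\sqrt{\ln s}$.

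## 1 Introduction

A convolutional filter reads a fixed set of relative positions, called its shape. Squares are customary for photographs, but spectrograms and gene sequences have other correlation patterns and may call for other shapes. Li et al. (2017) proposed to derive the shape from the correlation tensor of the dataset. They supported this with a bound on Gaussian complexity, which suggests keeping the most correlated positions.

A bound can be trusted to rank shapes only if it is tight for each of them. We therefore ask how large the complexity can be for a given shape and a given correlation tensor. The answer depends on all scales of the correlation pattern. A shape made of a few tightly correlated clusters has low complexity, even if it is large and the clusters are mutually uncorrelated.

We prove an upper bound that corrects and sharpens the theorem of Li et al., together with lower bounds that match it for each correlation tensor. We use this characterization to solve the design problem up to a constant factor. The upper bound also extends to discrete data and to several layers, two cases whose theory Li et al. left open.

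## 2 Correlation and Complexity

### 2.1 The correlation tensor and its Gaussian field

Images are defined on $\Omega=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_p}$, with $d=|\Omega|$. An image $x=(x^1,\dots,x^q)$ has $q$ channels in $\mathbb R^\Omega$, and its shift by $j$ is $x[j](k)=x(k+j)$. Unmarked norms are Euclidean. For a nonzero dataset $X=(x_1,\dots,x_N)$, put
$$\|X\|^2=\sum_i\|x_i\|^2,\qquad C(j)=\frac{\sum_i\langle x_i[j],x_i\rangle}{\|X\|^2},\qquad \rho(j)=\sqrt{2-2C(j)}.\tag{1}$$
A *correlation tensor* is any function $C$ of this form. For centered data it is the tensor of Li et al.

A *shape* is a nonempty set $\mathcal N\subset\Omega$, whose $s=|\mathcal N|$ elements are called taps. It is *symmetric* if $\mathcal N=j_0-\mathcal N$ for some $j_0$. Rectangles, dilated rectangles and all level sets of $C$ are symmetric.

Let $(Z_j)_{j\in\Omega}$ be the centered Gaussian field with $\mathbb EZ_jZ_{j'}=C(j-j')$. We define the *width of the shape* as
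$$\omega(\mathcal N)=\mathbb E\max_{j\in\mathcal N}|Z_j|.\tag{2}$$
It can be estimated from $C$ by simulation. It satisfies $\sqrt{2/\pi}\le\omega(\mathcal N)\le\sqrt{2\ln(2s)}$ and
$$\mathbb E\max_{j\in\mathcal N}Z_j\le\omega(\mathcal N)\le1+2\,\mathbb E\max_{j\in\mathcal N}Z_j.\tag{3}$$
Throughout, $c$ is a positive universal constant that may change between occurrences, and $c_\sigma>0$ depends only on the activation. The sign $\asymp$ means equality up to universal factors.

### 2.2 The complexity of a filter shape

Let $\sigma$ be a contraction, meaning a 1-Lipschitz function with $\sigma(0)=0$. A filter acts by $w*x=\sum_{j\in\mathcal N}\sum_{a\le q}w_{j,a}\,x^a[j]$. The two-layer networks with $D$ filters form the class
$$F=\Big\{x\mapsto\sum_{k=1}^D\langle v_k,\sigma(w_k*x)\rangle:\ \sum_k\|v_k\|^2\le1,\ \sum_k\|w_k\|_1\le B\Big\}.\tag{4}$$
Its Gaussian complexity is $\hat G_N(F)=\frac2N\mathbb E\sup_{f\in F}\sum_ig_if(x_i)$, where the $g_i$ are independent standard normals. This quantity controls generalization (Bartlett & Mendelson, 2002).

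In our notation, Theorem 2 of Li et al. (2017) asserts that
$$\hat G_N(F)\le\frac{cB\|X\|}{N}\sqrt{\ln d}\,\max_{j\in\mathcal N}\rho(j).\tag{5}$$
This needs a correction. On nonzero constant images the right side vanishes, while the left side is positive for ReLU.

The best factor that could replace $c\sqrt{\ln d}\max\rho$ in (5) is
$$\Gamma(C,\mathcal N)=\sup\Big\{\frac{N\hat G_N(F)}{B\|X\|}:\ X\text{ is a finite dataset with correlation tensor }C\Big\}.$$
Rescaling the data shows that $\Gamma$ does not depend on $B$. Below, a *plane wave* is an image $\operatorname{Re}(\alpha\chi)$, where $\alpha\in\mathbb C$ and $\chi$ is a character of $\Omega$.

**Theorem 1.** *Let $C$ be any correlation tensor, let $\mathcal N$ be any shape, and let $q,D\ge1$.*

*(a) For every contraction, $\Gamma(C,\mathcal N)\le c\,\omega(\mathcal N)$. That is, every dataset satisfies*
$$\hat G_N(F)\le\frac{cB\|X\|}{N}\,\omega(\mathcal N).\tag{6}$$

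*(b) If $q\ge2$ and $\sigma$ is not linear, then $\Gamma(C,\mathcal N)\ge c_\sigma\,\omega(\mathcal N)$.*

*(c) If $\sigma$ is ReLU and $\mathcal N$ is symmetric, then $\Gamma(C,\mathcal N)\asymp\omega(\mathcal N)$ even for $q=1$. In fact, (6) is tight up to a universal factor on every single-channel dataset of plane waves.*

*(d) If $\sigma$ is ReLU and $q=1$, then $\Gamma(C,\mathcal N)\ge c\,\omega(\mathcal N)/\ln\ln(16s)$ for every shape.*

The proof is in Appendix A. Since $|Z_j|\le|Z_0|+|Z_j-Z_0|$, we have
$$\omega(\mathcal N)\le1+\sqrt{2\ln(2s)}\,\max_{j\in\mathcal N}\rho(j).\tag{7}$$
Thus (6) supplies the term missing from (5) and replaces the image size by the filter size. Section 4 shows that $\omega$ can be smaller than the right side of (7) by a further factor $\sqrt{\ln s}$.

Nonlinearity is necessary in (b). For linear $\sigma$ we have $\sum_ig_if(x_i)\le B\|\sum_ig_ix_i\|$, so $\Gamma\le2$ for every shape.

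The upper bound covers zero padding by enlarging $\Omega$, and strides by restricting $v$. Allowing $\sigma(0)\ne0$ would add at most $2|\sigma(0)|\sqrt{Dd/N}$. The lower bounds concern the worst dataset with tensor $C$, and a particular dataset may have smaller complexity. For ReLU, the same order already appears with very few examples.

**Corollary 1.** *Let $q=1$, let $\sigma$ be ReLU, let $\mathcal N$ be symmetric, and let $N\ge\ln^2(2s)$. Among distributions on unit-norm images with $\mathbb E\langle x[j],x\rangle=C(j)$, the supremum of $\mathbb E\hat G_N(F)$ for an i.i.d. sample is $\asymp B\,\omega(\mathcal N)/\sqrt N$.*

## 3 Choosing the Shape of CNN Filters

### 3.1 An optimal shaping rule

We now seek the shape of least width among those with at least $s$ taps. Sort the values $\rho(j)$, $j\in\Omega$, as $0=\rho_1\le\dots\le\rho_d$, and set
$$s_k=\big\lceil s\,2^{-2^k}\big\rceil,\qquad \Lambda(s)=1+\sum_{k\ge0}2^{k/2}\rho_{s_k}.$$
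Let $A_k$ consist of $s_k$ lags of highest correlation, and let $k^*$ be the first index with $s_{k^*}=1$. In the following procedure, translates are added one at a time, always choosing one that covers the most new points.

1. Set $S_{k^*}=\{0\}$.
2. For $k=k^*-1,\dots,0$, unite translates $S_{k+1}+a$ with $a\in A_k$ until the union has at least $s_k/2$ points. Call it $S_k$.
3. Unite arbitrary translates of $S_0$ until the union $S$ has at least $s$ points. Return $S\cup(-S)$.

**Theorem 2.** *Let $1\le s\le d/2$. Every shape with at least $s$ taps has $\omega\ge c\Lambda(s)$. The procedure returns, in time polynomial in $d$, a symmetric shape with at least $s$ taps and $\omega\le18\Lambda(s)$.*

The proof is in Appendix B. In settings (b) and (c) of Theorem 1, the least possible $\Gamma$ therefore has order $\Lambda(s)$. It can be read off the sorted list of correlations, without knowing where they occur.

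### 3.2 Discrete data

Encode sequences over an alphabet of size $q$ by one-hot channels. Then $\|X\|^2=Nd$, and $C(j)$ is the frequency with which two symbols at lag $j$ agree. Theorem 1(a) gives
$$\hat G_N(F)\le cB\sqrt{d/N}\,\omega(\mathcal N),$$
with no factor depending on the alphabet size. We claim only the upper bound here, since our lower-bound datasets are not one-hot.

### 3.3 Several layers

Consider $L$ convolutional layers with shapes $\mathcal N_1,\dots,\mathcal N_L$, each followed by $\sigma$. In layer $l<L$, every filter has $\ell_1$ norm at most $B_l$, summed over taps and input channels. The last layer and the output weights are constrained as in (4), with $B=B_L$. Call this class $F_L$. Write $\Pi=\prod_lB_l$, and let $\mathcal R=\mathcal N_1+\dots+\mathcal N_L$ be the receptive field.

**Theorem 3.** *For any numbers of channels,*
$$\hat G_N(F_L)\le\frac{c\,\Pi\|X\|}{N}\Big(\omega(\mathcal R)+\sqrt{L-1}\Big).$$
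*For ReLU with at least $2q|\mathcal R|$ channels per layer, the lower bounds of Theorem 1 hold for $F_L$ with $\mathcal N=\mathcal R$ and $B=\Pi/2$.*

The proof is in Appendix C. At fixed depth, the layer shapes should thus be judged by their sum.

## 4 Two Model Domains

### 4.1 Smooth images

Suppose that $p=2$ and $\rho(j)\le(\|j\|_\infty/\ell)^H$, for a correlation length $\ell$ and $0<H\le1$. An $m\times m$ square is covered by $(1+(m/\ell)\varepsilon^{-1/H})^2$ balls of $\rho$-radius $\varepsilon$. Dudley's inequality gives
$$\omega\le c_H\sqrt{\ln(2+m/\ell)},$$
where $c_H$ depends only on $H$. All squares up to the correlation length therefore have bounded width, at any resolution.

### 4.2 Tones and clicks

Let $\Omega=\mathbb Z_n^2$ with $n\ge4$, and put $\varepsilon=1/\ln(2n)$. Take two spectrograms, a horizontal line of energy $1-\varepsilon$ and a vertical line of energy $\varepsilon$. Then
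$$C(a,b)=(1-\varepsilon)\mathbb 1[b=0]+\varepsilon\,\mathbb 1[a=0],\qquad Z_{(a,b)}=\sqrt{1-\varepsilon}\,U_b+\sqrt\varepsilon\,V_a,$$
with independent standard normals $U_b$ and $V_a$.

The first-layer lasso of Li et al. thresholds $C$. With $s=2n-1$ taps it selects the cross $\{a=0\}\cup\{b=0\}$, whose width is at least
$$\sqrt{1-\varepsilon}\;\mathbb E\max_bU_b\ge c\sqrt{\ln s}.$$
The band $\{|b|\le1\}$ has more taps, yet its width is at most
$$\sqrt{2\ln6}+\sqrt{2\varepsilon\ln(2n)}<4.$$
Both shapes are symmetric, so by Theorem 1(c) this is a gap in worst-case complexity itself. Thresholding loses a factor $\sqrt{\ln s}$, the largest possible order. On the band, the bound (5) is also too large by a factor $\sqrt{\ln d}$.

## 5 Related Work

Most norm-based bounds depend on the data only through norms of images, patches or pixels. Golowich et al. (2018) obtain a factor $\sqrt{L+\ln d}$ under $\ell_1$ constraints. Galanti et al. (2023) replace the dimension in the logarithm by the fan-in, for sparse networks with Euclidean constraints. Long & Sedghi (2020) count shared parameters, while Ledent et al. (2021) and Behboodi & Cesa (2024) use filter norms. Vardi et al. (2022) treat one filter under a weaker, spectral constraint. Their factor is the square root of the patch overlap, which is $\sqrt s$ at stride one. These results do not separate the two shapes of Section 4.2.

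Correlations between patches appear in the bounds of Zhang et al. (2017), which require smooth activations, and of Bietti (2022), which concern fixed convolutional kernels. The closest work remains Li et al. (2017). We know of no earlier lower bound that matches for each shape and correlation tensor, nor of an earlier optimality guarantee for shape selection.

Our upper bounds use established methods. For one filter, Lemma 1 is an instance of the chaining argument of Maurer (2014). Theorem 3 uses the exponential peeling of Golowich et al., whose Gaussian form appears in Barron & Klusowski (2019). Sampling frequencies from a spectrum is familiar from Rahimi & Recht (2007). The sum $\Lambda(s)$ is modeled on the rearrangement estimates for stationary processes on a whole group (Marcus & Pisier, 1981), and greedy covering by translates is a standard device. Our main contributions are the matching lower bounds and the optimization over shapes.

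## 6 Conclusion

The width $\omega(\mathcal N)$ describes what the correlation tensor implies about the complexity of a two-layer CNN, and a greedy procedure minimizes it up to a constant. Some gaps remain. With one input channel, our lower bounds are for ReLU, and they lose a factor $\ln\ln s$ for asymmetric shapes. For deep networks, we have not matched the additive term $\sqrt{L-1}$. The results concern capacity only and do not address how well a shape fits the labels.

# Appendices

## A Proof of Theorem 1

For a bounded subset $T$ of a Euclidean space, let $W(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$ with $g$ standard Gaussian. Points are *$a$-separated* if their mutual distances exceed $a$. We use the following standard facts (Ledoux & Talagrand, 1991; Talagrand, 2014, Chapter 2; Vershynin, 2018, Chapters 7–8).

**(G1) Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(U_t-U_{t'})^2\le\mathbb E(V_t-V_{t'})^2$ for all $t,t'$, then $\mathbb E\sup U_t\le\mathbb E\sup V_t$. In particular, $\mathbb E\max_j|U_j|$ is monotone in the covariance matrix, for the positive semidefinite order.

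**(G2) Concentration.** If $\xi$ is a $\delta$-Lipschitz function of $g$, then $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2\delta^2/2}$ for all $\lambda$. Hence $\operatorname{Var}\xi\le\delta^2$, and the maximum of $m$ such centered variables has mean at most $\delta\sqrt{2\ln m}$.

**(G3) Sudakov and Dudley.** If $T$ contains $m$ points that are $a$-separated, then $W(T)\ge c_0a\sqrt{\ln m}$, with $c_0>0$ universal. If $P(\varepsilon)$ is the covering number of $T$, then $W(T)\le c\int_0^{\operatorname{diam}T}\sqrt{\ln P(\varepsilon)}\,d\varepsilon$.

**(G4) Majorizing measures.** A finite set $T$ has subsets $T_k$ with $|T_k|\le2^{2^k}$ and
$$\max_{t\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(t,T_k)\le cW(T).$$
If a continuous process on a bounded set $T$ satisfies $\Pr(|\xi_t-\xi_{t'}|>u\|t-t'\|)\le2e^{-u^2/4}$ for all $t,t'$ and $u>0$, then $\mathbb E\sup_{t,t'}|\xi_t-\xi_{t'}|^2\le cW(T)^2$.

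**(G5) Contraction.** For $\lambda>0$,
$$\mathbb E\exp\big(\lambda\sup_T\langle g,\sigma(t)\rangle\big)\le\mathbb E\exp\big(\lambda\sup_T\langle g,t\rangle\big).$$
This is inequality (4.20) of Ledoux and Talagrand, applied conditionally on the $|g_i|$.

### A.1 The upper bound

**Lemma 1.** *Let $U\subset(\mathbb R^\Omega)^N$ be bounded and convex, with $0\in U$. Then*
$$\mathbb E\sup\sum_ig_i\sum_k\langle v_k,\sigma(\alpha_ku_{k,i})\rangle\le cW(U),$$
*where the supremum is over $u_k\in U$, $\sum_k\|v_k\|^2\le1$, and $\alpha_k\ge0$ with $\sum_k\alpha_k\le1$.*

*Proof.* Put $\xi_u=\|\sum_ig_i\sigma(u_i)\|$, so that $\xi_0=0$. We have
$$|\xi_u-\xi_{u'}|^2\le\Big\|\sum_ig_i\big(\sigma(u_i)-\sigma(u_i')\big)\Big\|^2.$$
The right side is distributed as $\sum_l\lambda_lg_l^2$, with $\lambda_l\ge0$ and $\sum_l\lambda_l\le\|u-u'\|^2$. By Jensen's inequality,
$$\mathbb E\exp\frac{|\xi_u-\xi_{u'}|^2}{4\|u-u'\|^2}\le\mathbb Ee^{g_1^2/4}=\sqrt2.$$
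So (G4) gives $\mathbb E\sup_{u\in U/k}\xi_u^2\le cW(U)^2/k^2$.

We may order the $\alpha_k$ decreasingly. Then $\alpha_k\le1/k$, and so $\alpha_ku_k\in U/k$. After optimizing over $v$, the supremum is at most $(\sum_k\sup_{U/k}\xi_u^2)^{1/2}$. Take expectations and use $\sum_kk^{-2}<\infty$. ∎

*Proof of (a).* Let $X^a[j]=(x_i^a[j])_{i\le N}$. Apply Lemma 1 to
$$U=B\operatorname{conv}\{\pm X^a[j]:j\in\mathcal N,\ a\le q\}.$$
Here $W(U)=B\|X\|\,\mathbb E\max_a\eta_a$, where $\eta_a=\max_{j\in\mathcal N}|\langle g,X^a[j]\rangle|/\|X\|$.

The fields $\langle g,X^a[j]\rangle/\|X\|$ have covariances $C_a(j-j')$ with $\sum_aC_a=C$. Thus $\mathbb E\eta_a\le\omega(\mathcal N)$ by (G1), and $\operatorname{Var}\eta_a\le C_a(0)$ by (G2). Therefore
$$\frac{W(U)}{B\|X\|}\le\omega(\mathcal N)+\Big(\sum_a\operatorname{Var}\eta_a\Big)^{1/2}\le\omega(\mathcal N)+1\le3\,\omega(\mathcal N).\tag{8}$$
∎

### A.2 Datasets with a prescribed correlation tensor

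Translating $\mathcal N$ changes neither $F$ nor $\omega$, so we assume $0\in\mathcal N$. The *spectrum* of a dataset is
$$\nu_X(\chi)=\frac1d\sum_{i,a}|\langle x_i^a,\chi\rangle|^2.$$
It satisfies $\nu_X(\bar\chi)=\nu_X(\chi)$, and Parseval's identity gives $\sum_i\langle x_i[j],x_i\rangle=\sum_\chi\nu_X(\chi)\operatorname{Re}\chi(j)$. Hence
$$C(j)=\sum_\chi\mu(\chi)\operatorname{Re}\chi(j)$$
for a probability vector $\mu$ that is invariant under conjugation.

A unit-norm plane wave with character $\chi$ has spectrum $(\delta_\chi+\delta_{\bar\chi})/2$. For $|\zeta|=1$, the wave $\operatorname{Re}(\zeta\chi)$ has spectrum at most $d(\delta_\chi+\delta_{\bar\chi})/2$. With $\hat w(\chi)=\sum_jw_j\chi(j)$, we have
$$w*\operatorname{Re}(\alpha\chi)=\operatorname{Re}(\alpha\hat w(\chi)\chi).$$

**Lemma 2.** *If $\nu_X\le\theta\mu$, then $\Gamma(C,\mathcal N)\ge\frac{2}{B\sqrt\theta}\,\mathbb E\sup_{f\in F}\sum_ig_if(x_i)$.*

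*Proof.* For each $\chi$, append a plane wave of squared norm $\theta\mu(\chi)-\nu_X(\chi)$ in the first channel. The new dataset has spectrum $\theta\mu$, so its tensor is $C$ and its squared norm is $\theta$. By Jensen's inequality, appending examples does not decrease the expected supremum. ∎

### A.3 Every nonlinear activation

*Proof of (b).* Take $B=3$, and use one filter and two channels. A common background image will place many pixels where $\sigma$ is nonlinear. At those pixels, average pooling detects the amplitude of a wave.

**Step 1: a nonlinear region.** For a uniform angle $\phi$, let $\psi(y,r)=\mathbb E\sigma(y+r\cos\phi)$. For $r>0$, dominated convergence gives
$$\partial_r\psi(y,r)=\int\sigma'(u)\,\frac1r\,h\Big(\frac{u-y}{r}\Big)du,\qquad h(t)=\frac{t\,\mathbb 1[|t|<1]}{\pi\sqrt{1-t^2}}.$$
This is continuous in $(y,r)$, because $\sigma'$ is bounded and $h\in L^1$.

If it vanished identically, then $\psi(y,r)=\sigma(y)$ for all $y$ and $r$. Every mollification of $\sigma$ would satisfy the same identity, and Taylor expansion in $r$ would force its second derivative to vanish. Then $\sigma$ would be linear.

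So there are bounded open intervals $I$ and $J\subset(0,\infty)$ such that $\partial_r\psi$ has constant sign and modulus at least some $\kappa>0$ on $I\times J$. Choose $A,R>0$ and $\varepsilon\in(0,1)$ with
$$I\subset[-A/2,A/2],\qquad[R(\sqrt2-\varepsilon),R(\sqrt2+\varepsilon)]\subset J.$$
All these choices depend only on $\sigma$.

**Step 2: the background.** Let $Y=\sum_\chi\sqrt{\mu(\chi)}\operatorname{Re}(\zeta_\chi\chi)$, with $\zeta_\chi$ independent and uniform on the unit circle. At each pixel $k$, we have $\mathbb EY(k)^2=1/2$ and $\mathbb EY(k)^4\le3/4$. The Paley–Zygmund and Chebyshev inequalities give
$$\Pr\big(\tfrac12\le|Y(k)|\le4\big)\ge\tfrac1{12}-\tfrac1{32}>\tfrac1{20}.$$
If $\tau$ is independent and uniform on $[-A,A]$, it follows that $\Pr(\tau Y(k)\in I)\ge|I|/(160A)$. Hence some realization $b$ of $\tau Y$ has $|E|\ge c_\sigma d$, where $E=\{k:b(k)\in I\}$. Its spectrum is at most $A^2d\mu$.

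**Step 3: the data.** Choose $M$ so large that $\lceil M\mu(\chi)\rceil\le2M\mu(\chi)$ for all $\chi$. Form a list $\chi_1,\dots,\chi_N$ in which each $\chi$ occurs $\lceil M\mu(\chi)\rceil$ times. With fresh independent uniform phases $\zeta_i$, put
$$x_i=\big(R\operatorname{Re}(\zeta_i\chi_i),\ b+R\operatorname{Im}(\zeta_i\chi_i)\big).$$
For every choice of phases, $\nu_X\le(6R^2+4A^2)Md\,\mu$.

**Step 4: the networks.** Fix $\beta\in\{-1,1\}$. Use $v=\mathbb 1_E/\sqrt{|E|}$ and the filters
$$w*x=\pm\varepsilon x^1[j]+\beta x^1+x^2,\qquad j\in\mathcal N.$$
Write $z_i=\pm\chi_i(j)$ and $\mathrm i=\sqrt{-1}$. Then
$$w*x_i=b+R\operatorname{Re}\big((\varepsilon z_i+\beta-\mathrm i)\zeta_i\chi_i\big).$$
The mean of $f(x_i)$ over $\zeta_i$ is therefore $\Psi(r(z_i))$, where
$$r(z)=R|\varepsilon z+\beta-\mathrm i|\in J,\qquad\Psi(r)=|E|^{-1/2}\sum_{k\in E}\psi(b(k),r).$$
The function $\Psi$ is monotone on $J$, with $|\Psi'|\ge\kappa\sqrt{|E|}$.

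Let $\ell_\beta(z)=\beta\operatorname{Re}z-\operatorname{Im}z$. For $|z|=1$ we have $r(z)^2=R^2(2+\varepsilon^2+2\varepsilon\ell_\beta(z))$ and $r(z)\le3R$. So on the unit circle,
$$|\Psi(r(z))-\Psi(r(z'))|\ge c_\sigma\sqrt d\,|\ell_\beta(z)-\ell_\beta(z')|.$$
Jensen's inequality and (G1) now give, for either $\beta$,
$$\mathbb E_\zeta\mathbb E_g\sup_f\sum_ig_if(x_i)\ge c_\sigma\sqrt d\ \mathbb E\max_{j\in\mathcal N}\Big|\sum_ig_i\ell_\beta(\chi_i(j))\Big|.$$
Add independent copies of the last field for $\beta=1$ and $\beta=-1$. The sum has covariance $2\sum_i\operatorname{Re}\chi_i(j-j')$, which dominates $2MC(j-j')$ in the positive semidefinite order. For one of the two values of $\beta$, the right side is thus at least $c_\sigma\sqrt{Md}\,\omega(\mathcal N)$. Fix phases that do at least as well as the average, and apply Lemma 2. ∎

### A.4 One channel

With one channel, pooling a wave reveals only the modulus of the filter response. The next auxiliary lemma handles the loss of signs. Its proof adapts Talagrand's greedy partition and his refinement of Sudakov's inequality (Talagrand, 2014, Chapter 2).

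Absolute values of vectors are taken coordinatewise. We write $W_{\rm abs}(T)=W(\{|t|:t\in\operatorname{conv}T\})$, and $\mathbb B(t,a)$ denotes a closed ball.

**Lemma 3.** *Every finite nonempty set $T\subset\mathbb R^n$ satisfies $W_{\rm abs}(T)\ge cW(T)$.*

*Proof.* Let $\Delta=\operatorname{diam}T$, which we may assume is positive. Fix a universal $r\ge8$ with $2\sqrt2/r\le c_0/24$.

**Step 1.** *If $t_1,\dots,t_m$ are $a$-separated, then at least $\sqrt m$ of the vectors $|t_l+t_{l'}|/2$, with $l=l'$ allowed, are $a/12$-separated.*

For real numbers $t,t',h$,
$$|t-t'|\le\big||t+h|-|t'+h|\big|+2\big||t|-|h|\big|+2\big||t'|-|h|\big|.\tag{9}$$
Indeed, we may assume $h\ge0$. Then $t+h=|t+h|-2(t+h)_-$ and $0\le(t+h)_-\le\big||t|-h\big|$.

Take a maximal $a/12$-separated family of the vectors $|t_l+t_{l'}|/2$, of size $m'$. It partitions all these vectors into $m'$ cells of diameter at most $a/6$. If $m>m'^2$, more than $m'$ of the points $t_l$ have $|t_l|$ in one cell. Let $h$ be one of them. Two distinct points $t,t'$ among them have $|t+h|/2$ and $|t'+h|/2$ in one cell. Then (9) gives $\|t-t'\|\le a$, a contradiction.

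Applying this to two farthest points and using (G3) also yields
$$W_{\rm abs}(T)\ge c\Delta.\tag{10}$$

**Step 2.** *There are $0<a\le\Delta$, $m\ge1$ and $a$-separated points $t_1,\dots,t_m\in T$ such that each set $H_l=T\cap\mathbb B(t_l,2a/r)$ satisfies*
$$W(H_l)\ge W(T)-12\Delta-12ra\sqrt{\ln m}.\tag{11}$$

Put $\Delta_k=\Delta r^{-k}$ and $Q_0=T$. Suppose $Q_k$ lies in a ball $\mathbb B(z,\Delta_k)$, and partition it as follows. Among its unassigned points, choose $t_l$ to maximize $W(T\cap\mathbb B(t_l,2\Delta_{k+2}))$. Let the cell $P_l$ consist of the unassigned points within $\Delta_{k+1}$ of $t_l$, and repeat. The centers are $\Delta_{k+1}$-separated.

By (G2), the probability that
$$\max_{t\in P_l}\langle g,t-z\rangle>W(P_l)+\Delta_k(2\sqrt{\ln l}+u)$$
is at most $l^{-2}e^{-u^2/2}$. Summing over $l$ and integrating over $u>0$, we find an index $m_k$ with
$$W(Q_k)\le W(P_{m_k})+3b_k,\qquad b_k=\Delta_k\big(1+\sqrt{\ln m_k}\big).$$
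Set $Q_{k+1}=P_{m_k}$ and continue.

Since $m_k\le|T|$, some $k$ maximizes $2^{-k}b_k$. For this $k$ we have $\sum_{i\le k+1}b_i\le4b_k$, so $W(Q_{k+2})\ge W(T)-12b_k$.

Any $t\in Q_{k+2}$ was still unassigned when the first $m_k$ centers of stage $k$ were chosen, and $Q_{k+2}\subset\mathbb B(t,2\Delta_{k+2})$. Each of those centers therefore satisfies
$$W(T\cap\mathbb B(t_l,2\Delta_{k+2}))\ge W(Q_{k+2}).$$
This proves (11) with $a=\Delta_{k+1}$ and $m=m_k$.

**Step 3.** By Step 1, choose $m'\ge\sqrt m$ midpoints $y=(t_l+t_{l'})/2$ whose absolute values are $a/12$-separated. Attach to each the finite set $T_y=(H_l+H_{l'})/2$. It lies in $\operatorname{conv}T\cap\mathbb B(y,2a/r)$. Since $W$ is additive under Minkowski sums, $W(T_y)$ obeys the lower bound (11).

The variable $\xi_y=\sup_{t\in\operatorname{conv}T_y}\langle g,|t|-|y|\rangle$ is $(2a/r)$-Lipschitz in $g$ and has mean $W_{\rm abs}(T_y)$. By (G2) and (G3),
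$$
\begin{aligned}
W_{\rm abs}(T)&\ge\mathbb E\max_y\langle g,|y|\rangle+\mathbb E\min_y\xi_y\\
&\ge\Big(\frac{c_0}{12}-\frac{2\sqrt2}{r}\Big)a\sqrt{\ln m'}+\min_yW_{\rm abs}(T_y).
\end{aligned}
$$
Let $T'$ attain the minimum, and put $\gamma=c_0/(288\sqrt2\,r)$. The first term on the right is at least $12\gamma ra\sqrt{\ln m}$. Together with (11), this gives
$$\gamma W(T)-W_{\rm abs}(T)\le\gamma W(T')-W_{\rm abs}(T')+12\gamma\Delta,\qquad\operatorname{diam}T'\le\Delta/2.$$
Iterate, stopping if a singleton is reached. The remainder has nonpositive upper limit, because $W\le\sqrt n\operatorname{diam}$ and $W_{\rm abs}\ge0$. Hence $\gamma W(T)\le W_{\rm abs}(T)+24\gamma\Delta$, and (10) completes the proof. ∎

*Proof of (c).* Take $B=1$, and let the $x_i$ be plane waves. By Section A.2, every correlation tensor arises from such a dataset.

Let $K^\pm$ be the polytope of filters with $\|w\|_1\le1$ and $w_{j_0-j}=\pm w_j$. Every filter in the unit $\ell_1$ ball is the sum of an element of $K^+$ and an element of $K^-$. So one of the two polytopes, call it $K$, satisfies
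$$\mathbb E\sup_{w\in K}\langle w,Z\rangle\ge\omega(\mathcal N)/2.$$

For $w\in K$ we have $\hat w(\chi)=\pm\chi(j_0)\overline{\hat w(\chi)}$, so $\hat w(\chi)$ lies on a fixed real line through $0$ in $\mathbb C$. Hence $w*x_i=\ell_i(w)u_i$, where $\ell_i$ is real and linear and $u_i$ is a fixed unit-norm plane wave. Such a wave has $\|u_i\|_\infty\le\sqrt{2/d}$. Thus $\beta_i=\|u_i\|_1/\sqrt d\ge1/\sqrt2$.

Take $v=d^{-1/2}\mathbb 1$. The networks with filters $w$ and $-w$ have average output $\beta_i|\ell_i(w)|/2$ on $x_i$. Lemma 3 gives
$$\mathbb E\sup_f\sum_ig_if(x_i)\ge c\,\mathbb E\sup_{w\in K}\sum_ig_i\beta_i\ell_i(w).$$
On the span of $K$,
$$\sum_i\beta_i^2\ell_i(w)^2\ge\tfrac12\sum_i\|w*x_i\|^2=\tfrac12\|X\|^2\,\mathbb E\langle w,Z\rangle^2.$$
By (G1), the expected supremum is at least $c\|X\|\,\omega(\mathcal N)$. ∎

*Proof of (d).* Take $B=1$ and one image $x_\chi=\sqrt{\mu(\chi)/d}\,\operatorname{Re}(\zeta_\chi\chi)$ for each character, with uniform random phases. Then $\nu_X\le\mu$. With $v=d^{-1/2}\mathbb 1$, the mean output on $x_\chi$ is $\sqrt{\mu(\chi)}\,|\hat w(\chi)|/\pi$. Jensen's inequality and Lemma 2 give
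$$\Gamma(C,\mathcal N)\ge\tfrac2\pi W(\mathcal A),\qquad\mathcal A=\{|\hat w|:\|w\|_1\le1\}\subset L^2(\mu).$$
Also $W(\mathcal A)\ge c$, since $\mathcal A$ contains the functions $0$ and $1$.

Let $T\subset L^2(\mu;\mathbb C)$ consist of the functions $t_j(\chi)=\chi(j)$ for $j\in\mathcal N$. Its distances are $\rho(j-j')$, so $W(T)=\mathbb E\max_{\mathcal N}Z_j$. Moreover $1\in T$, and $|t\pm t'|/2\in\mathcal A$ for $t,t'\in T$.

By (G3), we can partition $\mathcal A$ into $P$ cells of diameter at most $\varepsilon$, with $\varepsilon\sqrt{\ln P}\le cW(\mathcal A)$. Classify each $t\in T$ by the cells of $|1+t|/2$ and $|1-t|/2$, and choose a representative $h$ of each class. Pointwise,
$$\operatorname{Re}t+\mathrm i|\operatorname{Im}t|=\big(|1+t|/2+\mathrm i|1-t|/2\big)^2,$$
and squaring is 2-Lipschitz on the unit circle. So every $t$ in the class of $h$ is within $3\varepsilon$ of a function $\tilde t$ that equals $h$ or $\bar h$ at each point.

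Two such functions satisfy $|\tilde t-\tilde t'|=\big||\tilde t-h|-|\tilde t'-h|\big|$. If $|t-h|/2$ and $|t'-h|/2$ also share a cell, it follows that $\|\tilde t-\tilde t'\|\le8\varepsilon$ and $\|t-t'\|\le14\varepsilon$.

Thus $T$ is covered by $\min(s,P^3)$ balls of radius $14\varepsilon$. Splitting Dudley's integral at $1/\sqrt{\ln(16s)}$ gives $W(T)\le c+cW(\mathcal A)\ln\ln(16s)$. The claim follows from (3). ∎

### A.5 Proof of Corollary 1

Let $\hat\rho$, $\hat Z$ and $\hat\omega$ be computed from the sample. Theorem 1(a) gives $\mathbb E\hat G_N\le cB\,\mathbb E\hat\omega/\sqrt N$. Theorem 1(c) gives the reverse inequality when $x$ is a unit-norm plane wave with character drawn from $\mu$. It remains to show that $\mathbb E\hat\omega\asymp\omega$.

For each $j$, $\hat\rho(j)^2/4$ is the average of the i.i.d. variables $\|x_i[j]-x_i\|^2/4\in[0,1]$, which have mean $\rho(j)^2/4$. Any variable $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Consequently
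$$\eta=\max_{j\in\mathcal N-\mathcal N}\max\{\hat\rho(j)^2-2\rho(j)^2,\ \rho(j)^2-2\hat\rho(j)^2\}\ge0$$
satisfies $\mathbb Ee^{N\eta/8}\le2s^2$. Hence $\mathbb E\eta\le16\ln(2s)/N$.

Conditionally on the sample, compare $\hat Z_j$ with $\sqrt2Z_j+\sqrt{\eta/2}\,g_j$, where the $g_j$ are new independent standard normals. By (G1),
$$\mathbb E\max_{\mathcal N}\hat Z_j\le\sqrt2\,\mathbb E\max_{\mathcal N}Z_j+\sqrt{\eta\ln s}.$$
The same holds with $Z$ and $\hat Z$ exchanged. Since $N\ge\ln^2(2s)$, we have $\mathbb E\sqrt{\eta\ln s}\le4$. Now use (3) and $\omega,\hat\omega\ge\sqrt{2/\pi}$. ∎

## B Proof of Theorem 2

**Lower bound.** Let $|\mathcal N|\ge s$, and take sets $T_k\subset\mathcal N$ from (G4) for the distance $\rho(j-j')$. An open ball of radius $\rho_m$ contains at most $m-1$ lags. So the number of taps at distance less than $\rho_{s_{k+1}}$ from $T_k$ is at most
$$2^{2^k}(s_{k+1}-1)\le s\,2^{-2^k}\le|\mathcal N|/2.$$
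Averaging the sum in (G4) over the taps gives $\sum_k2^{k/2}\rho_{s_{k+1}}\le c\,\omega(\mathcal N)$. Since $\rho_{s_0}\le2$, we obtain $\Lambda(s)\le c\,\omega(\mathcal N)$.

**Upper bound.** For any sets $P,U,A\subset\Omega$,
$$\sum_{a\in A}|(P+a)\cap U|\le|P||U|.$$
Whenever $|U|\le|A|/2$, some translate $P+a$ with $a\in A$ therefore adds at least $|P|/2$ new points to $U$.

In step 2 of the procedure, each translate thus adds at least $s_{k+1}/4$ points. Since $s_k\le2^{2^k}s_{k+1}$, the set $E_k\subset A_k$ of shifts used has at most $2^{2^k+1}$ elements. In step 3, the condition $s\le d/2$ ensures that each translate adds at least $s_0/4\ge s/8$ points. So the set $E_{-1}$ of shifts used there has at most $8$ elements. By construction,
$$S=E_{-1}+E_0+\dots+E_{k^*-1}.$$

Write $j\in S$ as $a_{-1}+\dots+a_{k^*-1}$ with $a_k\in E_k$, and telescope $Z_j$ along the partial sums. The increment at level $k\ge0$ has standard deviation $\rho(a_k)\le\rho_{s_k}$. There are at most $8\prod_{i=0}^k2^{2^i+1}\le2^{2^{k+3}}$ such increments. By (G2),
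$$\mathbb E\max_{j\in S}Z_j\le\sqrt{2\ln8}+4\sum_k2^{k/2}\rho_{s_k}\le4\Lambda(s).$$
Hence $\omega(S)\le9\Lambda(s)$ by (3). The fields $(Z_j)$ and $(Z_{-j})$ have the same law, so $\omega(S\cup(-S))\le18\Lambda(s)$. Each greedy choice examines at most $d$ translates, which gives the running time. ∎

## C Proof of Theorem 3

**Upper bound.** On the sample, the pre-activations of a channel in layer $l$ lie in $U_l$, where
$$U_1=B_1\operatorname{conv}\{\pm X^a[j]:j\in\mathcal N_1,\ a\le q\},$$
$$U_{l+1}=B_{l+1}\operatorname{conv}\{\pm\sigma(u)[j]:u\in U_l,\ j\in\mathcal N_{l+1}\}.$$
By Lemma 1 it suffices to bound $W(U_L)$.

Let $V_l$ be the union of the shifts of $U_l$ by $\mathcal N_{l+1}+\dots+\mathcal N_L$, with $V_L=U_L$. Shifts commute with $\sigma$, so $V_{l+1}\subset B_{l+1}\operatorname{conv}(\pm\sigma(V_l))$. Put $\varphi_l(\lambda)=\mathbb E\exp(\lambda\sup_{u\in V_l}\langle g,u\rangle)$. The symmetry of $g$ and (G5) give
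$$\varphi_{l+1}(\lambda)\le2\varphi_l(B_{l+1}\lambda).$$
The elements of $V_1$ have norm at most $B_1\|X\|$, and $W(V_1)\le3B_1\|X\|\,\omega(\mathcal R)$ by (8). So (G2) yields
$$e^{\lambda W(U_L)}\le\varphi_L(\lambda)\le2^{L-1}\exp\Big(3\lambda\Pi\|X\|\,\omega(\mathcal R)+\tfrac12\lambda^2\Pi^2\|X\|^2\Big).$$
Optimizing over $\lambda>0$ gives
$$W(U_L)\le\Pi\|X\|\Big(3\,\omega(\mathcal R)+\sqrt{2(L-1)\ln2}\Big).$$

**Lower bound.** The case $L=1$ is Theorem 1, so let $L\ge2$. With single-tap filters, ReLU layer $l<L$ can compute all the channels $B_1\cdots B_l\,\sigma(\pm x^a[j])$ for $j\in\mathcal N_1+\dots+\mathcal N_l$. There are at most $2q|\mathcal R|$ of them. Since $t=\sigma(t)-\sigma(-t)$, one filter in layer $L$ can then compute $w*x$ for any $w$ supported on $\mathcal R$ with $\|w\|_1\le\Pi/2$. Thus $F_L$ contains the class (4) with $D=1$, shape $\mathcal R$ and $B=\Pi/2$. ∎
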